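\documentclass[11pt]{article}
\usepackage{lmodern,geometry,amsmath,amsthm,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\title{Stability of Stochastic Gradient Descent under\\ Markov Randomness and Linear Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the use of unprojected stochastic gradient descent ({\sf SGD}) on Markov data, this paper asks whether linear growth of the sampled gradients keeps the iterates bounded on a strongly convex problem. It does under independent sampling. We show that for every other finite ergodic chain there are smooth losses, with a quadratic mean, on which {\sf SGD} diverges with probability close to one. We find the exact worst-case speed of escape, which is set by a one-step dependence coefficient rather than the mixing time. We also find how fast the curvature of the losses must grow for escape to be possible. In contrast, losses definable in an o-minimal structure never cause such divergence, whatever their curvature. This last fact needs the gradient structure: it fails for stochastic approximation with algebraic updates.
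\end{abstract}

\section{Introduction}
Stochastic gradient descent \cite{RM} minimizes an average $f$ of losses by following the gradient $G(x,\xi)$ of one sampled loss at a time. With independent samples, it needs neither a projection nor any regularity of the individual gradients. If $f$ is strongly convex, the growth bound
\begin{equation}\label{growth}
\|G(x,\xi)\|\le M(1+\|x\|)
\end{equation}
already gives convergence under the usual step sizes \cite{Gladyshev}.

In this paper the samples come from a Markov chain. The early finite-time results for this model require bounded gradients or a compact feasible set \cite{Duchi,Sun}. The authors in \cite{Doan} replace these conditions by \eqref{growth}, which they describe as a Lipschitz condition, and state rates for strongly convex, error-bound and nonconvex objectives. Other analyses of the unprojected method assume that every $G(\cdot,\xi)$ is globally Lipschitz \cite{Chen,Even,Kar,Sarkar}. So do the stability theorems in \cite{Borkar,Liu}, while \cite{BMP} uses a global H\"older condition. Under local regularity alone, the authors in \cite{AMP,Fort} stabilize the algorithm by restarting it. An example in \cite{Borkar} has unbounded second moments, but its state space is infinite and its iterates converge almost surely.

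Linear growth is much weaker than global Lipschitz continuity. For instance, the robust quadratic-sensing loss $\sqrt{1+(x^{\top}Ax-b)^2}$ satisfies \eqref{growth}, but for indefinite $A$ its curvature at radius $R$ is of order $R^2$. Our goal is to decide whether \eqref{growth} keeps Markov {\sf SGD} stable when the losses are smooth, and if not, what has to be added.

\subsection{Main contributions}
Let $f$ be $\sigma$-strongly convex, let the gradient noise be at most $B\|x\|$ for large $x$, and let the step sizes be $ak^{-p}$. We introduce a coefficient $\delta\in[0,1]$ of the chain, which vanishes only for independent samples, and show that $\Gamma=B\delta-\sigma$ governs stability. If $\Gamma<0$, then {\sf SGD} is always stable. If $\Gamma>0$, the answer depends on the Lipschitz constant $L(R)$ of the sampled gradients on the ball of radius $R$ (Theorems \ref{thm:stable} and \ref{thm:diverge}):
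\begin{center}
\begin{tabular}{c|c|c}
& always stable & can diverge\\ \hline
$p=1$ & $L(R)=O(R^q)$, $q<1/(a\Gamma)$ & $L(R)=O(R^q)$, $q>1/(a\Gamma)$\\
$p<1$ & $L(R)=o\big((\log R)^{p/(1-p)}\big)$ & $L(R)=O\big((\log R)^{p/(1-p)}\big)$
\end{tabular}
\end{center}
In the stable cases {\sf SGD} has the same order of convergence as with independent samples.

For definable losses, no bound on $L(R)$ is needed. They may be nonconvex and nonsmooth, and {\sf SGD} is stable as soon as $f$ grows quadratically (Theorem \ref{thm:tame}). This is false for updates that are not gradients (Proposition \ref{prop:sa}). For smooth semialgebraic losses and $p$ close to one, we obtain a stationarity rate when $f$ is only bounded below (Theorem \ref{thm:nc}). We do not track constants, and we leave open the borderline cases $\Gamma=0$ and $q=1/(a\Gamma)$.

Our upper bounds use the Poisson equation method \cite{BMP}. The divergent example stores the previous sample in the iterate. Samples are stored in iterates for generalization lower bounds in \cite{SSK}, and the engines in \cite{BMC} use memory to exploit temporal correlation. The key lemma for definable losses is a counterpart at infinity of the semismoothness theorem in \cite{BDL}. A different stability result for definable functions, with sufficiently small steps and without Markov sampling, appears in \cite{JL}.

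\section{Stochastic gradient descent with linearly growing gradients}
We consider the problem
\[
\underset{x\in\R^d}{\text{minimize}}\quad f(x)=\sum_{i\in\Sc}\mu_i\,\Gc(x,i),
\]
where $\Sc$ is finite, and write $f^*=\inf f$. From a deterministic point $x_1$, {\sf SGD} performs
\begin{equation}\label{sgd}
x_{k+1}=x_k-\alpha_kG(x_k,\xi_k),\qquad \alpha_k=ak^{-p},\qquad a>0,\quad 0<p\le1 .
\end{equation}
We set $t_k=\sum_{j=1}^{k-1}\alpha_j$ and $g(x)=\sum_i\mu_iG(x,i)$. Norms on $\R^d$ are Euclidean. The constants $C,c>0$ may change from line to line and may depend on the problem, the chain, $x_1$, $a$ and $p$, but never on time.

\subsection{Assumptions and Preliminaries}
The first two assumptions are in force throughout.

\begin{assump}\label{as:chain}
$\{\xi_k\}_{k\ge0}$ is an irreducible aperiodic Markov chain on $\Sc$ with transition matrix $P$, stationary distribution $\mu$, and any initial distribution.
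\end{assump}

\begin{assump}\label{as:growth}
Each $\Gc(\cdot,i)$ is locally Lipschitz, $G(x,i)$ belongs to its Clarke subdifferential $\partial\Gc(x,i)$, and \eqref{growth} holds.
\end{assump}

The next one is used only where stated. It holds for all $C^2$ losses.

\begin{assump}\label{as:smooth}
Each $\Gc(\cdot,i)$ is differentiable with locally Lipschitz gradient $G(\cdot,i)$. We denote by $L(R)$ the smallest common Lipschitz constant of these gradients on $\{\|x\|\le R\}$.
\end{assump}

We call {\sf SGD} \emph{stable} if there is $R\ge1$ such that
\begin{equation}\label{stable}
\E\big[\|x_k\|^\theta\,\mathbf 1_{\{\|x_k\|>R\}}\big]=O(k^{-\theta})\qquad\text{for every }\theta>0.
\end{equation}
Then all moments of $x_k$ are bounded, and $\limsup_k\|x_k\|\le R$ almost surely.

We measure the iterates on a logarithmic scale. Let
\[
V(x)=\tfrac12\log(1+\|x\|^2),\qquad \varphi(x,i)=-\frac{\langle x,G(x,i)\rangle}{1+\|x\|^2}.
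\]
By \eqref{growth}, $\varphi$ is bounded. Concavity of the logarithm gives
\begin{equation}\label{Vstep}
V(x_{k+1})\le V(x_k)+\alpha_k\varphi(x_k,\xi_k)+M^2\alpha_k^2,
\qquad\text{and hence}\qquad V(x_k)\le C_0(1+t_k)
\end{equation}
for a constant $C_0>0$.

Let $\Fc_k$ be generated by $\xi_0,\dots,\xi_k$, so that $x_k$ is $\Fc_{k-1}$-measurable. For $\phi:\Sc\to\R$ write $\mu\phi=\sum_i\mu_i\phi(i)$ and $Z\phi=\sum_{m\ge0}(P^m\phi-\mu\phi)$. Then $Z\phi-PZ\phi=\phi-\mu\phi$, and $\|Z\phi\|_\infty\le\kappa\|\phi\|_\infty$ for a constant $\kappa$. If $\phi_j$ is an $\Fc_{j-1}$-measurable random function and $u_j=Z\phi_j$, then
\begin{equation}\label{poisson}
\phi_j(\xi_j)-\mu\phi_j=D_j+\big[u_j(\xi_j)-u_{j+1}(\xi_{j+1})\big]+(u_{j+1}-u_j)(\xi_{j+1}),
\end{equation}
where $D_j=u_j(\xi_{j+1})-Pu_j(\xi_j)$ is a martingale difference.

We call random variables $Y_k\ge0$ \emph{negligible} if, for every $\theta>0$ and all sufficiently large $k$,
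\[
\Pp(Y_k>s)\le k^{-\theta}e^{-\theta s}\qquad\text{for all }s\ge1 .
\]
The maximum of two negligible sequences is negligible. If $V(x_k)\le C(1+Y_k)$ for all large $k$ with $Y_k$ negligible, then \eqref{stable} holds with $R=e^{2C}$.

\begin{lem}\label{lem:avg}
Let $\eps>0$.

(a) If $\{D_j\}$ is a uniformly bounded martingale difference sequence, then
$Y_k=\max_{1\le m\le k}\sum_{j=m}^{k-1}\alpha_j(D_j-\eps)$ is negligible.

(b) If the functions $\phi_j$ in \eqref{poisson} are uniformly bounded, there are negligible $Y_k$ such that, for all $m\le k$,
\[
\sum_{j=m}^{k-1}\alpha_j\phi_j(\xi_j)\le\sum_{j=m}^{k-1}\alpha_j\big(\mu\phi_j+\kappa\|\phi_{j+1}-\phi_j\|_\infty+\eps\big)+Y_k+C .
\]
\end{lem}

\begin{proof}
Fix $m<k$ and let $T=t_k-t_m$. By Azuma's inequality, the sum in (a) exceeds $s$ with probability at most $e^{-I}$, where
\[
I=c\,(s+\eps T)^2\Big/\sum_{j=m}^{k-1}\alpha_j^2 .
\]
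If $m\ge\sqrt k$, the denominator is at most $ak^{-p/2}T$, so $I\ge c\,s\,k^{p/2}$. If $m<\sqrt k$ and $k$ is large, then $T\ge t_k/3\ge(a/3)\log k$, while the denominator is $o(t_k)$. In both cases $I\ge\theta s+(\theta+1)\log k$ for all $s\ge1$ once $k$ is large. A union bound over $m$ gives (a).

For (b), multiply \eqref{poisson} by $\alpha_j$ and sum. Since $\alpha_j$ decreases, summation by parts bounds the contribution of the bracket by $C$. Part (a) handles $D_j$.
\end{proof}

The next lemma is our criterion for stability. It asks for a slowly varying upper bound on $\varphi$, but only in the region that the iterates are likely to reach.

\begin{lem}\label{lem:crit}
Let $0\le\gamma_1<\gamma_2$, and suppose that $V(x_k)\le\gamma_1t_k+C(1+Y_k)$ with $Y_k$ negligible. Suppose also that there are $\eps,R>0$ and a bounded $\psi:\R^d\times\Sc\to\R$ such that, for all large $j$, the inequalities $R<\|x_j\|\le e^{\gamma_2t_j}$ imply
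\begin{equation}\label{crit}
\varphi(x_j,\cdot)\le\psi(x_j,\cdot),\qquad \mu\psi(x_j,\cdot)\le-4\eps,\qquad
\kappa\|\psi(x_{j+1},\cdot)-\psi(x_j,\cdot)\|_\infty\le\eps .
\end{equation}
Then {\sf SGD} is stable.
\end{lem}

\begin{proof}
Take $k$ large, and let $n$ be the largest index with $(C_0+\eps)t_n\le\eps t_k$. Then $t_k\le Ct_n$ and $n\ge k^{c}$. In particular, $Y_k^*=\max_{n\le j\le k}Y_j$ is negligible.

Suppose first that $\|x_j\|>e^{\gamma_2t_j}$ for some $j\in[n,k]$. Then $(\gamma_2-\gamma_1)t_n\le C(1+Y_k^*)$, and \eqref{Vstep} gives $V(x_k)\le C(1+Y_k^*)$.

Otherwise, let $m\in[n,k]$ be the smallest index such that $\|x_j\|>R$ for $m\le j<k$. We may assume $M^2\alpha_n\le\eps$. By \eqref{Vstep}, \eqref{crit} and Lemma \ref{lem:avg}(b) with $\phi_j=\psi(x_j,\cdot)$,
\[
V(x_k)\le V(x_m)-\eps(t_k-t_m)+Y_k'+C
\]
with $Y'_k$ negligible. If $m>n$, then $\|x_{m-1}\|\le R$, so $V(x_m)\le C$. If $m=n$, the choice of $n$ gives $V(x_n)-\eps(t_k-t_n)\le C_0$. In every case $V(x_k)\le C(1+\max\{Y_k^*,Y_k'\})$.
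\end{proof}

Finally, stability and local smoothness give the usual rates. The proof is a localized form of the standard argument.

\begin{lem}\label{lem:rate}
Suppose that Assumption \ref{as:smooth} holds, $f^*>-\infty$, and {\sf SGD} is stable.

(a) We have $\sum_{k\le T}\alpha_k\E\|\nabla f(x_k)\|^2\le C\sum_{k\le T}\alpha_k^2$. For $p=1/2$ this gives $\min_{k\le T}\E\|\nabla f(x_k)\|^2=O(\log T/\sqrt T)$.

(b) Suppose also that $\|\nabla f\|^2\ge2\sigma(f-f^*)$ with $\sigma>0$, and that $p<1$ or $2a\sigma>1$. Then $\E f(x_k)-f^*=O(\alpha_k)$.
\end{lem}

\begin{proof}
Let $\chi$ be a compactly supported Lipschitz function that equals one on the ball of radius $R$ in \eqref{stable}. The function
\begin{equation}\label{F}
F(x,i)=-\chi(x)\langle g(x),G(x,i)-g(x)\rangle
\end{equation}
is bounded and Lipschitz, and $\mu F(x,\cdot)=0$. When $\|x_k\|\le R$, local smoothness gives
\[
f(x_{k+1})\le f(x_k)-\alpha_k\|g(x_k)\|^2+\alpha_kF(x_k,\xi_k)+C\alpha_k^2 .
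\]
When $\|x_k\|>R$, the same holds with an extra term $C\|x_k\|^2$, which by \eqref{stable} contributes $O(\alpha_k^2)$ in expectation.

Apply \eqref{poisson} with $\phi_k=F(x_k,\cdot)$. Since $\E\|x_{k+1}-x_k\|=O(\alpha_k)$, we get $\E F(x_k,\xi_k)=b_k-b_{k+1}+O(\alpha_k)$, where $b_k=\E u_k(\xi_k)$ is bounded. Also $\alpha_k-\alpha_{k+1}=O(\alpha_k^2)$. Thus $A_k=\E f(x_k)-f^*+\alpha_kb_k$ satisfies
\begin{equation}\label{descent}
A_{k+1}\le A_k-\alpha_k\E\|\nabla f(x_k)\|^2+C\alpha_k^2 .
\end{equation}
Summing gives (a). In (b), \eqref{descent} gives $A_{k+1}\le(1-2\sigma\alpha_k)A_k+C\alpha_k^2$. For large $k$ we have $\alpha_{k+1}\ge\alpha_k-(2\sigma-c)\alpha_k^2$, so $A_k\le K\alpha_k$ follows by induction for a large enough $K$.
\end{proof}

\section{Stability analysis of {\sf SGD} under Markov randomness}
In this section we first treat general smooth losses, for which we give a sufficient condition and a matching divergent example. We then turn to definable losses.

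\subsection{Convergence analysis: slowly growing curvature}
We describe the problem at infinity by two constants.

\begin{assump}\label{as:inf}
There are $\sigma>0$ and $B\ge0$ such that
\[
\liminf_{\|x\|\to\infty}\frac{\langle x,g(x)\rangle}{\|x\|^2}\ge\sigma,\qquad
\limsup_{\|x\|\to\infty}\max_{i}\frac{\|G(x,i)-g(x)\|}{\|x\|}\le B .
\]
\end{assump}

The first inequality holds if the losses are smooth and $f$ is $\sigma$-strongly convex. The second always holds with $B=2M$. We define
\begin{equation}\label{delta}
\delta_i=\max\big\{(Ph)(i):\ \mu h=0,\ \|h\|_\infty\le1\big\},\qquad
\delta=\sum_i\mu_i\delta_i,\qquad \Gamma=B\delta-\sigma .
\end{equation}
Here $\delta_i\in[0,1]$ is the largest expected gain from a bounded bet on the next sample that is fair under $\mu$, when the current sample is known to be $i$. It lies between $\|P(i,\cdot)-\mu\|_{\rm TV}$ and twice that distance. So $\delta=0$ exactly when the samples are independent.

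The following lemma bounds the speed of escape without any smoothness.

\begin{lem}\label{lem:speed}
Suppose that Assumption \ref{as:inf} holds. If $\gamma>\Gamma$ and $\gamma\ge0$, then $V(x_k)\le\gamma t_k+C(1+Y_k)$ with $Y_k$ negligible.
\end{lem}

\begin{proof}
Let $5\eps=\gamma-\Gamma$. Choose $R$ such that, for $\|x\|>R$, we have $\mu\varphi(x,\cdot)\le-\sigma+\eps$ and $\|\varphi(x,\cdot)-\mu\varphi(x,\cdot)\|_\infty\le B+\eps$. Since $x_j$ is $\Fc_{j-1}$-measurable,
\[
D_j'=\varphi(x_j,\xi_j)-\big(P\varphi(x_j,\cdot)\big)(\xi_{j-1})
\]
is a bounded martingale difference. By \eqref{delta}, whenever $\|x_j\|>R$,
\[
\varphi(x_j,\xi_j)\le D_j'+B\delta_{\xi_{j-1}}-\sigma+2\eps .
\]
Let $m\le k$ be the smallest index such that $\|x_j\|>R$ and $M^2\alpha_j\le\eps$ for all $m\le j<k$. Then $V(x_m)\le C$. Because $\alpha_j$ decreases, $\sum_{j=m}^{k-1}\alpha_j\delta_{\xi_{j-1}}\le a+\sum_{j=m}^{k-1}\alpha_j\delta_{\xi_j}$. Now sum \eqref{Vstep}, apply Lemma \ref{lem:avg}(a) to $D_j'$, and apply Lemma \ref{lem:avg}(b) to the fixed function $i\mapsto B\delta_i$. This gives
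\[
V(x_k)\le(\Gamma+5\eps)(t_k-t_m)+C(1+Y_k)\le\gamma t_k+C(1+Y_k).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:stable}
Suppose that Assumptions \ref{as:chain}--\ref{as:inf} hold, and that either $\Gamma<0$ or
\begin{equation}\label{curv}
\lim_{k\to\infty}\alpha_kL\big(e^{\gamma t_k}\big)=0\qquad\text{for some }\gamma>\Gamma .
\end{equation}
Then {\sf SGD} is stable. If moreover $f$ is $\sigma$-strongly convex with minimizer $x^*$, and $p<1$ or $2a\sigma>1$, then $\E\|x_k-x^*\|^2=O(\alpha_k)$.
\end{thm}

\begin{proof}
If $\Gamma<0$, stability is Lemma \ref{lem:speed} with $\gamma=0$. Otherwise choose $\Gamma<\gamma_1<\gamma_2<\gamma$. We apply Lemma \ref{lem:crit} with $\psi=\varphi$ and $\eps=\sigma/5$. Its first hypothesis is Lemma \ref{lem:speed}, and the first two conditions in \eqref{crit} hold for large $R$.

For the third, let $j$ be large and $\|x_j\|\le e^{\gamma_2t_j}$. The step from $x_j$ to $x_{j+1}$ has length at most $M\alpha_j(1+\|x_j\|)$, so it stays in the ball of radius $e^{\gamma t_j}$. The map $x\mapsto x/(1+\|x\|^2)$ has norm at most $C(1+\|x\|)^{-1}$ and derivative at most $C(1+\|x\|)^{-2}$. Therefore
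\[
\|\varphi(x_{j+1},\cdot)-\varphi(x_j,\cdot)\|_\infty\le C\alpha_j\big(1+L(e^{\gamma t_j})\big)\longrightarrow0 .
\]
This proves stability. The rate follows from Lemma \ref{lem:rate}(b) and strong convexity.
\end{proof}

We have $t_k=a\log k+O(1)$ for $p=1$, and $1/\alpha_k\asymp t_k^{p/(1-p)}$ for $p<1$. This turns \eqref{curv} into the first column of the table. Note also that the coefficient $\delta$ of $P^m$ decays geometrically in $m$. Keeping only every $m$-th sample, for a large enough fixed $m$, therefore makes {\sf SGD} stable for any curvature.

\subsection{Divergence analysis: fast growing curvature}
We now show that Lemma \ref{lem:speed} and Theorem \ref{thm:stable} are sharp for every chain. The idea is to record $\xi_{k-1}$ in the fractional part of a phase attached to $x_k$. The noise reads this record and places the optimal bet in \eqref{delta}. The same step must also write the next record, and must have the prescribed mean under $\mu$. The following lemma shows that these requirements are compatible.

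For each $i$, fix a maximizer $(h_{ij})_{j\in\Sc}$ in the definition of $\delta_i$. Thus
\begin{equation}\label{h}
|h_{ij}|\le1,\qquad\sum_j\mu_jh_{ij}=0,\qquad\sum_{i,j}\mu_iP_{ij}h_{ij}=\delta .
\end{equation}

\begin{lem}\label{lem:memory}
Let $\sigma>0$ and $0<\gamma<B\delta-\sigma$. There are $\Lambda>0$, real numbers $c_i$ that are distinct modulo one, and real numbers $w_{ij}$ such that
\begin{gather*}
c_i+w_{ij}\equiv c_j\pmod 1,\qquad \sum_j\mu_jw_{ij}=-\sigma\Lambda,\qquad |w_{ij}+\sigma\Lambda|<B\Lambda,\\
\nu:=\frac1\Lambda\sum_{i,j}\mu_iP_{ij}w_{ij}>\gamma .
\end{gather*}
\end{lem}

\begin{proof}
Choose $B'<B$ with $B'\delta-\sigma>\gamma$. For large $Q$, start from the integers $n_{ij}=\lfloor Q(B'h_{ij}-\sigma)\rfloor$, and let $c_i=\sum_j\mu_jn_{ij}$. Adding one to the first $l$ entries of row $i$, for $l=0,\dots,|\Sc|-1$, produces $|\Sc|$ values of $c_i$ that differ modulo one. Adjusting the rows in turn, we can make all the $c_i$ distinct modulo one. Set
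\[
w_{ij}=n_{ij}+c_j-c_i,\qquad \Lambda=-\frac1\sigma\sum_j\mu_jc_j .
\]
The first two claims hold exactly. By \eqref{h}, $c_i=-Q\sigma+O(1)$. Hence $\Lambda=Q+O(1)$ and $w_{ij}/\Lambda\to B'h_{ij}-\sigma$ as $Q\to\infty$. The other two claims follow for large $Q$.
\end{proof}

\begin{thm}\label{thm:diverge}
Fix a chain, step sizes as in \eqref{sgd}, and $\sigma,B>0$ with $\Gamma>0$. Let $0<\gamma<\Gamma$, $\eps>0$ and $x_1\in\R\setminus\{0\}$. There are $C^\infty$ losses on $\R$ that satisfy Assumptions \ref{as:growth}--\ref{as:inf} and have the following properties.

(i) $f(x)=\sigma'x^2/2$ for some $\sigma'\ge\sigma$, and $\Gc(x,i)/f(x)\to1$ as $|x|\to\infty$ for every $i$.

(ii) $\sup_k\alpha_kL(e^{\gamma t_k})<\infty$.

(iii) With probability at least $1-\eps$, we have $|x_k|\ge e^{\gamma t_k}$ for all large $k$.
\end{thm}

\begin{proof}
After increasing $\sigma$ slightly, we may assume that $\sigma\alpha_k\ne1$ for all $k$, while still $\gamma<\Gamma$. Take $\Lambda,c_i,w_{ij},\nu$ from Lemma \ref{lem:memory}.

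\emph{Step 1: a likely event.} Let $n$ be a large integer. Let $z_n$ be the point of $c_{\xi_{n-1}}+\mathbb Z$ in $[\Lambda\nu n,\Lambda\nu n+1)$, and for $k\ge n$ put
\[
z_{k+1}=z_k+w_{\xi_{k-1}\xi_k},\qquad H_k=h_{\xi_{k-1}\xi_k}.
\]
Then $z_k\equiv c_{\xi_{k-1}}\pmod1$ for all $k\ge n$.

Consider a sum of $l$ consecutive values of a fixed function of $(\xi_{k-1},\xi_k)$, centered at its stationary mean. Conditioning each term on $\xi_{k-1}$ and using \eqref{poisson} writes it as a martingale with bounded increments plus $O(1)$. So its absolute value exceeds $s$ with probability at most $Ce^{-cs^2/l}$. Let $\mathcal E_n$ be the event that
\begin{equation}\label{event}
|z_k-\Lambda\nu k|\le k^{2/3},\qquad \sum_{j=m}^{k-1}H_j\ge\frac\delta2(k-m)-K\log m\qquad\text{for all }k\ge m\ge n .
\end{equation}
The individual inequalities fail with probability at most $Ce^{-ck^{1/3}}$ and $Cm^{-cK}e^{-c(k-m)}$, respectively. We fix $K$ so large that these bounds are summable. Then $\Pp(\mathcal E_n)\to1$ as $n\to\infty$. Put
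\[
\omega=\min\{p,1/3\},\qquad\lambda=\min\{1/2,\ \omega/(2K)\}.
\]

\emph{Step 2: the gradients for large $x$.} There are $e_0\in(0,1)$ and $C^\infty$ functions $\Psi_j$ of period one with $|\Psi_j|\le B$, $\sum_j\mu_j\Psi_j=0$, $\int_0^1\Psi_j=0$, and
\begin{equation}\label{Psi}
\Lambda\big(\Psi_j(c_i+e)-\sigma\big)=w_{ij}-\lambda h_{ij}e\qquad\text{for }|e|\le e_0 .
\end{equation}
Indeed, by Lemma \ref{lem:memory} and \eqref{h}, the affine functions prescribed in \eqref{Psi} have $\mu$-mean zero, and are smaller than $B$ in absolute value near $c_i$. Multiply them by narrow cutoffs that do not depend on $j$, and extend periodically. To make the integrals vanish, subtract a translate with disjoint support, using the same shift for all $j$.

Let $t(s)=\int_1^sar^{-p}\,dr$, so that $t(k)=t_k+O(1)$. Define $\Theta$ on $[0,\infty)$ by $\Theta(\nu t(s))=\Lambda\nu s$ for $s\ge1$. Then
\begin{equation}\label{Theta}
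\Theta'(\nu t(s))=\Lambda s^p/a,\qquad \Theta''(\nu t(s))=O(s^{2p-1}).
\end{equation}
The noise-free orbit $y_k=x_1\prod_{j<k}(1-\sigma\alpha_j)$ never vanishes and tends to zero. Let $A=1+\max_k|y_k|$. Take a smooth $\chi:\R\to[0,1]$ that is zero for $x\le2A$ and one for $x\ge3A$, and set
\[
\zeta(x,j)=-\chi(x)\,x\,\Psi_j\big(\Theta(\log x)\big),
\]
with $\zeta=0$ for $x\le 2A$. Nothing in this step depends on $n$.

\emph{Step 3: escape.} Run {\sf SGD} from time $n$ with $G(x,j)=\sigma x+\zeta(x,j)$. Define the phase $v_k=\Theta(\log x_k)$ and its error $e_k=v_k-z_k$, and suppose that $e_n=0$. We claim that, for large $n$ and on $\mathcal E_n$, we have $|e_k|\le e_0$ for all $k\ge n$.

Assume this up to time $k$. By \eqref{event}, $\log x_k=\nu t(s)$ with $s=k+O(k^{2/3})$. In particular $x_k\ge3A$, and so
\[
\log x_{k+1}-\log x_k=\alpha_k\big(\Psi_{\xi_k}(v_k)-\sigma\big)+O(\alpha_k^2).
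\]
This increment changes $s$ by $O(1)$. By \eqref{Theta}, $\alpha_k\Theta'(\log x_k)=\Lambda+O(k^{-1/3})$, and $\alpha_k^2\Theta''=O(1/k)$ along the step. Taylor's formula gives
\[
v_{k+1}=v_k+\Lambda\big(\Psi_{\xi_k}(v_k)-\sigma\big)+O(k^{-\omega}),
\]
with a constant that does not depend on $n$. Since $v_k\equiv c_{\xi_{k-1}}+e_k\pmod 1$, equation \eqref{Psi} turns this into
\[
e_{k+1}=(1-\lambda H_k)e_k+O(k^{-\omega}).
\]
The same holds at all earlier times from $n$ on. Using $0<1-\lambda H_j\le\exp(-\lambda H_j)$ and \eqref{event}, we obtain
\[
|e_{k+1}|\le C\sum_{m=n+1}^{k+1}m^{\lambda K-\omega}\exp\Big(-\frac{\lambda\delta}2(k+1-m)\Big)\le Cn^{-\omega/2}\le e_0 .
\]
This proves the claim. It follows that $\log x_k=(\nu+o(1))t_k$ on $\mathcal E_n$.

\emph{Step 4: starting from $x_1$.} Let $X_j$ be the point whose phase lies in $(c_j+\mathbb Z)\cap[\Lambda\nu n,\Lambda\nu n+1)$. As $n\to\infty$, the $X_j$ tend to infinity and their ratios tend to one. Since $\delta>0$, there are at least two states, so some state $j_0$ has $\mu_{j_0}\le1/2$. Define targets $X'_j=X_j$ for $j\ne j_0$ and $X'_{j_0}=-\rho X_{j_0}$, where $\rho$ is determined by $\sum_j\mu_jX_j'=y_n$. Then $\rho\to(1-\mu_{j_0})/\mu_{j_0}\ge1$.

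Fix $n$ so large that Step 3 applies, $\Pp(\mathcal E_n)\ge1-\eps$, $\rho\ge1/2$, and $|y_{n-1}|<|y_k|$ for all $k<n-1$. Let $\chi_0$ be a smooth function supported in $(-A,A)$ that equals one at $y_{n-1}$ and zero at all earlier $y_k$. Define
\[
G(x,j)=\sigma x+\zeta(x,j)-\rho\,\zeta(-x/\rho,j)+\chi_0(x)\frac{y_n-X_j'}{\alpha_{n-1}},\qquad \Gc(x,j)=\int_0^xG(y,j)\,dy .
\]
Then $g(x)=\sigma x$, and $|G(x,j)-g(x)|\le B|x|$ for $|x|\ge A$. The iterates satisfy $x_k=y_k$ for $k\le n-1$, and $x_n=X'_{\xi_{n-1}}$. From then on, Step 3 applies to $x_k$ if $\xi_{n-1}\ne j_0$, and to $-x_k/\rho$ otherwise. Since $\nu>\gamma$, this proves (iii).

For (ii), differentiation gives $L(R)\le C(1+\Theta'(\log2R))$ for $R\ge1$. For large $k$ we have $\log2+\gamma t_k\le\nu t(k)$, so \eqref{Theta} gives $L(e^{\gamma t_k})\le Ck^p$.

For (i), note that $\Psi_j$ has a bounded primitive, while $1/\Theta'$ and $\Theta''/(\Theta')^2$ tend to zero. Integration by parts gives $\int_0^{\log x}e^{2u}\Psi_j(\Theta(u))\,du=o(x^2)$, as required.
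\end{proof}

Property (ii) gives the second column of the table. Shifting the schedule to make the initial step small does not remove the problem: Steps 1--3 give one set of losses that diverges, from a suitable point, for every large starting index $n$.

Fast mixing does not remove it either. Let $s_k$ be independent uniform signs and let
\begin{equation}\label{window}
\xi_k=(s_k,s_{k+1}).
\end{equation}
This chain is exactly stationary after two steps, yet $\delta=1$. Theorem \ref{thm:diverge} applies to it with any $B>\sigma$ and $\alpha_k=4/(\sigma k)$. Hence the bound in \cite[Theorem 1]{Doan} needs more than the displayed inequality \eqref{growth}. The step that needs it is in \cite[Lemma 3]{Doan}, where a mixing estimate for fixed $x$ is applied at the random point $x_k$. Theorem \ref{thm:stable} and the next theorem supply sufficient hypotheses that do not require global Lipschitz continuity.

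\subsection{Convergence analysis: definable losses and quadratic growth}
The losses in Theorem \ref{thm:diverge} oscillate infinitely often. We show here that excluding such behavior is enough, without any bound on the curvature.

\begin{assump}\label{as:tame}
The losses $\Gc(\cdot,i)$ are definable in an o-minimal structure on the real field.
\end{assump}

This covers functions built from finitely many arithmetic operations, roots, maxima, exponentials and logarithms. We use the following standard facts \cite{DM}. A definable subset of $\R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable function of one variable is eventually $C^1$ and monotone, and its derivative is definable. We also use that a locally Lipschitz definable function $\Gc$ has a definable Clarke subdifferential, and that it obeys the following chain rule \cite[Theorem 5.8]{DDKL}. For every absolutely continuous curve $x(\cdot)$ and almost every $r$,
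\begin{equation}\label{chain}
\frac{d}{dr}\Gc(x(r))=\langle v,x'(r)\rangle\qquad\text{for all }v\in\partial\Gc(x(r)).
\end{equation}
Applying \eqref{chain} to segments and using \eqref{growth} gives
\begin{equation}\label{values}
|\Gc(x,i)-\Gc(y,i)|\le M\big(1+\max\{\|x\|,\|y\|\}\big)\|x-y\| .
\end{equation}

The key lemma says that Euler's identity for functions homogeneous of degree two holds at infinity. It lets us replace the radial part of the gradient by a function value, which varies slowly by \eqref{values}.

\begin{lem}\label{lem:euler}
Under Assumption \ref{as:tame}, $\langle x,G(x,i)\rangle=2\Gc(x,i)+o(\|x\|^2)$ as $\|x\|\to\infty$.
\end{lem}

\begin{proof}
Fix $i$ and omit it. If the claim fails, then for some $\eps>0$ the definable set
\[
\big\{(x,v):\ v\in\partial\Gc(x),\ \|v\|\le M(1+\|x\|),\ |\langle x,v\rangle-2\Gc(x)|\ge\eps\|x\|^2\big\}
\]
contains points with $\|x\|$ arbitrarily large. The set of these radii is definable, so it contains a half-line. Choose a definable curve $(x(r),v(r))$ in the set with $\|x(r)\|=r$.

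Every bounded definable function $b$ satisfies $rb'(r)\to0$. Indeed, $rb'(r)$ has a limit in $[-\infty,\infty]$, and a nonzero limit would make $b$ unbounded. We apply this to the coordinates of $w(r)=x(r)/r$, and to $b(r)=\Gc(x(r))/r^2$, which is bounded by \eqref{values}. By \eqref{chain}, $2rb+r^2b'=\langle v,w+rw'\rangle$ for almost every large $r$. Dividing by $r$ gives
\[
\frac{2\Gc(x(r))-\langle x(r),v(r)\rangle}{r^2}=\Big\langle\frac{v(r)}r,\,rw'(r)\Big\rangle-rb'(r)\longrightarrow0 ,
\]
a contradiction.
\end{proof}

\begin{thm}\label{thm:tame}
Suppose that Assumptions \ref{as:chain}, \ref{as:growth} and \ref{as:tame} hold, and that $\liminf_{\|x\|\to\infty}f(x)/\|x\|^2>0$. Then {\sf SGD} is stable for all $a>0$ and $p\in(0,1]$. If Assumption \ref{as:smooth} also holds, then so do the conclusions of Lemma \ref{lem:rate}.
\end{thm}

\begin{proof}
Let $\psi_0(x,i)=-2\Gc(x,i)/(1+\|x\|^2)$. By \eqref{growth} and \eqref{values}, $\psi_0$ is bounded and
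\begin{equation}\label{slow}
\|\psi_0(x_{j+1},\cdot)-\psi_0(x_j,\cdot)\|_\infty\le C\alpha_j .
\end{equation}
By the growth of $f$, there is $\eps>0$ such that $\mu\psi_0(x,\cdot)\le-5\eps$ for large $\|x\|$. By Lemma \ref{lem:euler}, $\varphi\le\psi_0+\eps$ for large $\|x\|$. So \eqref{crit} holds with $\psi=\psi_0+\eps$. By \eqref{Vstep}, Lemma \ref{lem:crit} applies with $\gamma_1=C_0$, $\gamma_2=C_0+1$ and $Y_k=0$.
\end{proof}

For smooth definable losses with a $\sigma$-strongly convex mean, the step size $4/(\sigma k)$ therefore gives $\E\|x_k-x^*\|^2=O(1/k)$ under \eqref{growth} alone. The theorem also covers an $f$ with Lipschitz gradient that satisfies an error bound and has a bounded set of minimizers. Such an $f$ grows quadratically and satisfies the inequality in Lemma \ref{lem:rate}(b) for some $\sigma$ \cite{KNS}.

The next example shows that each update must be a gradient. It is not enough that their mean is one.

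\begin{prop}\label{prop:sa}
For the chain \eqref{window}, consider the smooth semialgebraic vector fields on $\R^2$
\[
G\big((r,y),(s,s')\big)=(r,y)-r\Big(\frac{4sy}{\sqrt{1+y^2}},\ s'-s\Big).
\]
They satisfy \eqref{growth}, and their mean is the gradient of $\|x\|^2/2$. For large $n$, the recursion \eqref{sgd} with $\alpha_k=1/k$, started at time $n$ from $(n^2,n)$, diverges with probability at least $1/3$.
\end{prop}

\begin{proof}
Write $x_k=(r_k,y_k)$ and $e_k=ky_k/r_k-s_k$. On the event $s_n=1$ we have $e_n=0$. Suppose that $r_k\ge k^2$ and $|e_k|\le1/2$. Then $s_ky_k\ge k/2$, and so
\[
r_{k+1}=r_k\Big(1+\frac3k+O(k^{-3})\Big)\ge(k+1)^2,\qquad
y_{k+1}=\frac{r_k}k\Big[\Big(1-\frac1k\Big)e_k-\frac{s_k}k+s_{k+1}\Big].
\]
It follows that
\[
e_{k+1}=\Big(1-\frac3k\Big)e_k-\frac{s_k+2s_{k+1}}k+O(k^{-2}).
\]
As long as this recursion holds, summation by parts gives
\[
|e_{k+1}|\le\max_{n\le m\le k}\Big|\sum_{j=m}^{k}\frac{s_j+2s_{j+1}}j\Big|+\frac Cn .
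\]
The series $\sum_j(s_j+2s_{j+1})/j$ converges almost surely. So, with probability tending to one as $n\to\infty$, the right-hand side is at most $1/2$ for all $k$. By induction, $r_k\ge k^2$ for all $k\ge n$ with probability at least $1/2-o(1)$.
\end{proof}

\subsection{Convergence analysis: semialgebraic losses and nonconvexity}
We finally drop the growth condition on $f$. For semialgebraic losses the error in Lemma \ref{lem:euler} decays like a power. This limits the iterates to polynomial growth in $t_k$, which is enough when $p$ is close to one.

\begin{thm}\label{thm:nc}
Suppose that Assumptions \ref{as:chain}--\ref{as:smooth} hold, the losses are semialgebraic, and $f^*>-\infty$. There is $p_0<1$, depending only on the losses, such that for all $p\in(p_0,1]$ and $a>0$,
\[
\sum_{k\ge1}\alpha_k\E\|\nabla f(x_k)\|^2<\infty,\qquad\text{and hence}\qquad
\min_{k\le T}\E\|\nabla f(x_k)\|^2=O(1/t_T).
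\]
\end{thm}

\begin{proof}
A semialgebraic function of one variable is eventually zero or asymptotic to a multiple of a power. Apply this to $L(R)$ and to the supremum of $\|\varphi(x,\cdot)-\psi_0(x,\cdot)\|_\infty$ over $\|x\|=R$, which tends to zero by Lemma \ref{lem:euler}. We obtain $N\ge0$ and $\eta\in(0,2]$ such that $L(R)\le C(1+R)^N$ and, for $\|x\|\ge1$,
\[
\varphi(x,\cdot)\le\psi_0(x,\cdot)+C\|x\|^{-\eta},\qquad \mu\psi_0(x,\cdot)\le C\|x\|^{-\eta}.
\]
The last inequality uses $f\ge f^*$. Let $J=(N+2)/\eta$ and $p_0=(J+1)/(J+2)$. Then $p>p_0$ means $2p-(1-p)J>1$, and in particular $p>1/2$.

Use \eqref{poisson} with $\phi_j=\psi_0(x_j,\cdot)$, and let $Y=\sup_k|\sum_{j<k}\alpha_jD_j|$. Since $\sum_j\alpha_j^2<\infty$, the maximal form of Azuma's inequality shows that $Y$ has all exponential moments. Put $R_k=(1+t_k)^{1/\eta}$, and let $m\le k$ be the smallest index with $\|x_j\|>R_k$ for $m\le j<k$. Then $V(x_m)\le\log R_k+C$. Summing \eqref{Vstep} from $m$ and using \eqref{slow}, we get
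\[
V(x_k)\le V(x_m)+CR_k^{-\eta}t_k+2Y+C\le\log R_k+2Y+C .
\]
Thus $\E(1+\|x_k\|)^{N+2}\le C(1+t_k)^J$.

Now repeat the proof of Lemma \ref{lem:rate} with $\chi\equiv1$ in \eqref{F}. We have $1+\|x_{k+1}\|\le C(1+\|x_k\|)$, so the Taylor remainder of $f$ is at most $C\alpha_k^2(1+\|x_k\|)^{N+2}$. Moreover,
\[
|F(x,i)|\le C(1+\|x\|)^2,\qquad |F(x_{k+1},i)-F(x_k,i)|\le C\alpha_k(1+\|x_k\|)^{N+2}.
\]
Hence \eqref{descent} holds with the error $C\alpha_k^2(1+t_k)^J$, which is summable. Also $A_k\ge-\alpha_k|b_k|\ge-C\alpha_k(1+t_k)^J$, which tends to zero. Summing \eqref{descent} completes the proof.
\end{proof}

We do not know whether $p_0$ can be chosen independently of the losses.

\end{document}
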